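# Nearly Linear Formulations of the Cut Polyhedron of $K_n$ Have a Polynomial Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cut polyhedron of a graph with $n$ nodes and its blocker, the network synthesis polyhedron, have extended formulations with $O(n^3)$ inequalities. We prove that there is an absolute constant $\varepsilon>0$ such that, for the complete graph and $n$ large, every linear formulation that approximates either polyhedron within a factor $n^{\varepsilon}$ has at least $n^{2+\varepsilon}$ inequalities. Thus the minimum cut problem, which can be solved in nearly linear time, has no linear formulation of nearly linear size, even if a constant or polylogarithmic factor may be lost. The same bound holds for every linear relaxation of the Traveling Salesman Problem that implies the cut constraints with right-hand side $n^{-\varepsilon}$ in place of 2.

**Keywords:** Cut polyhedron, network synthesis, minimum cut, extended formulations, nonnegative rank, subtour elimination

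## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes. We write $\delta(S)$ for the set of edges leaving $S\subseteq V$, and call $S$ *proper* if $\emptyset\ne S\ne V$. The *cut polyhedron* and the *network synthesis polyhedron* are the blocking pair

$$cut(G)=Conv\{\chi(\delta(S)) \mid S \text{ proper}\}+\mathbb R^E_+,$$

$$syn(G)=\{x\in\mathbb R^E_+\mid x(\delta(S))\ge1\text{ for all proper }S\},$$

where $\chi(\cdot)$ denotes an incidence vector. A *formulation* of a polyhedron $P$ is a linear system whose solution set projects onto $P$. Its *size* is its number of inequalities. If $P$ is one of the two polyhedra above, a *$\rho$-approximation* of $P$ is a polyhedron $P'$ with $P\subseteq P'\subseteq\rho^{-1}P$. Minimizing a nonnegative cost over $P'$ then gives the minimum over $P$ within a factor $\rho$ (see [1]).

Conforti, Rinaldi and Wolsey [7], looking for a fast way to separate over $cut(G)$ and to optimize over $syn(G)$, present formulations of size $O(n|E|)$, in part due to Tamir [13]. These combine $n-1$ copies of a formulation for cuts between two given nodes. Carr, Konjevod, Little, Natarajan and Parekh [2] reduce the number of variables to $O(n^2)$, but still use order $n^3$ inequalities. Algorithms do not need the $n-1$ copies: Karger [9] finds a minimum cut in randomized time nearly linear in $|E|$. This suggests three problems.

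**Problem 1 (Exact formulations)** *Do $cut(G)$ and $syn(G)$ have formulations of size $|E|^{1+o(1)}$?*

**Problem 2 (Approximate formulations)** *Do they at least have $\rho$-approximations of this size, for a constant or slowly growing $\rho$?*

**Problem 3 (Traveling salesman relaxations)** *Can a relaxation of size $n^{2+o(1)}$, such as a refinement of the single commodity flow model [8], imply a fixed fraction of every subtour constraint $x(\delta(S))\ge2$?*

The facets of $cut(G)$ are studied in [5], [6] and [7], but we know of no lower bound of the form $n^{2+\Omega(1)}$ in the literature for its formulations, exact or approximate. The closest results concern the spanning tree polytope. For that polytope Pokutta [12] proves a cubic bound for symmetric formulations. Pelleriti and Pokutta [11] prove a bound $\Omega(n^2\log n)$ for all formulations, which a later version of their paper improves to a nearly cubic one. A formulation for spanning trees yields one for the subtour polytope, but we know of no reduction in the opposite direction.

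We answer all three problems in the negative. No symmetry is assumed, and the coefficients are arbitrary real numbers.

**Theorem 1** *There is an absolute constant $\varepsilon>0$ such that the following holds for $G=K_n$ and all large $n$. Let $P\subseteq\mathbb R^E$ be a polyhedron satisfying one of these conditions:*

*a) $P$ contains $\chi(\delta(S))$ for all proper $S$, and $x(H)\ge n^{-\varepsilon}$ is valid for $P$ for all Hamiltonian cycles $H$;*

*b) $P$ contains $\chi(H)$ for all Hamiltonian cycles $H$, and $x(\delta(S))\ge n^{-\varepsilon}$ is valid for $P$ for all proper $S$.*

*Then every formulation of $P$ has size at least $n^{2+\varepsilon}$. In particular, this bound holds for the subtour polytope and for all $n^\varepsilon$-approximations of $cut(K_n)$ and of $syn(K_n)$.*

The constant $\varepsilon$ given by the proof is very small, and we make no attempt to optimize it.

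In Section 2 we reduce Theorem 1 to a statement on nonnegative factorizations. Section 3 contains the probabilistic tools. In Section 4 we show that a small factorization must resemble the flow formulations, and in Section 5 we construct a Hamiltonian cycle on which it fails.

Two ideas are borrowed. Planting a small instance at random, and testing the factors against a signed density, comes from Chan, Lee, Raghavendra and Steurer [3]. The determinant argument at the very end is the usual bound for online leverage scores (see, e.g., [4]).

## 2 Extended Formulations

### 2.1 Reduction to a matrix

For $0<\alpha\le2$, let $M_\alpha$ be the matrix with entries $|H\cap\delta(S)|-\alpha$, indexed by the Hamiltonian cycles $H$ of $K_n$ and the proper sets $S$. Its *nonnegative rank* is the least number of nonnegative matrices of rank one that add up to it.

**Theorem 2** *There is a constant $\varepsilon>0$ such that, for all large $n$ and $n^{-\varepsilon}\le\alpha\le2$, the nonnegative rank of $M_\alpha$ is at least $n^{2+\varepsilon}+1$.*

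*Proof of Theorem 1.* We use the argument of Yannakakis [14]. Given a formulation of size $s$, by Farkas' lemma the slack of a valid inequality is a nonnegative combination of the $s$ slacks of the formulation and of the constant 1. Evaluate this identity at liftings of the given points of $P$. In both cases, $M_\alpha$ with $\alpha=n^{-\varepsilon}$ has nonnegative rank at most $s+1$, and Theorem 2 applies.

An $n^\varepsilon$-approximation of $cut(K_n)$ satisfies a). The subtour polytope satisfies b), and so does $2P'$ for any $n^\varepsilon$-approximation $P'$ of $syn(K_n)$. □

**Corollary 1** *For infinitely many $N$ there is a cubic graph $G$ with $N$ nodes such that every formulation of an $N^{\varepsilon/2}$-approximation of $cut(G)$ or of $syn(G)$ has size at least $N^{1+\varepsilon/2}$.*

*Proof.* Expand each node of $K_n$ into a cycle of length $n-1$, so that $N\le n^2$. Setting the variables of the new edges to zero turns $cut(G)$ into $cut(K_n)$. Projecting them out turns $syn(G)$ into $syn(K_n)$. Both operations preserve approximations and add no inequality. □

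Here is the idea behind Theorem 2. Let $s$ be the incidence vector of $S$. A flow formulation writes the slack as a sum, over the edges $uv$ of $H$, of nonnegative terms

$$|s_u-s_v|+g_{uv}(S)\,(s_u-s_v),$$

where $g_{uv}(S)$ gives the direction of the flow sent from the root to a chosen node of $S$. As $H$ varies, the functions $g_{uv}$ span a space of dimension about $n$. We show that every factorization of size $n^{2+o(1)}$ has approximately this form on suitable random edges, with the $g_{uv}$ in a space of dimension $n^{o(1)}$ that does not depend on $H$. We then show that such a space is too small.

### 2.2 Standing assumptions

From now on we suppose that Theorem 2 is false. Decreasing $\alpha$ raises the nonnegative rank by at most one. So along a sequence of values $n\to\infty$ there are integers $k$, with $\log n\le k\le n^{o(1)}$, such that for

$$p=1/k,\qquad\alpha=4p$$

the matrix $M_\alpha$ has nonnegative rank at most $kn^2$.

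We write $A\lesssim B$ for $A\le k^{O(1)}B$, with an absolute constant in the exponent. We write *whp* for "with probability $1-o(1)$". Define

$$d_{-1}=0,\qquad d_{i+1}=3d_i+100,\qquad d=d_{241},$$

$$\Lambda=\lfloor n^\gamma\rfloor,\quad T=\Lambda^8,\quad c=\Lambda^{120},\quad C=c^{600},\quad\ell=C^{10d},$$

where the constant $\gamma>0$ is so small that $\ell\le n^{1/1000}$. A factor hidden by $\lesssim$ is eventually smaller than every fixed positive power of $\Lambda$.

**Observation 1** *There is a family $\mathcal Q$ of $\lesssim n^2$ functions $q:2^V\to[0,1]$ such that every Hamiltonian cycle $H$ has coefficients $0\le\lambda_q\le2\ell^2$ with*

$$|H\cap\delta(S)|-\alpha=\sum_{q\in\mathcal Q}\lambda_q\,q(S)\tag{1}$$

*for all proper $S$ satisfying $|H\cap\delta(S)|\le\ell^2$.*

*Proof.* Write row $H$ of $M_\alpha$ as $\sum_i\lambda_if_i$, where the nonnegative functions $f_i$ do not depend on $H$ and have maximum 1. Then $\lambda_i\le n$. Extend $f_i$ by zero to $\emptyset$ and $V$, and let $\mathcal Q$ consist of the functions $\min(1,2^jf_i)$ for $0\le j\le\log_2n$.

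If $\lambda_i\le2\ell^2$, use $j=0$. Otherwise take $j$ with $\ell^2\le2^{-j}\lambda_i<2\ell^2$. On the sets considered we have $\lambda_if_i\le\ell^2$, so $2^jf_i\le1$ and the truncation has no effect. □

We fix one such vector $\lambda$ for every $H$.

## 3 Random Labelings

We work with real functions on groups $\mathbb Z_k^U$. The mean of $F$ is $\operatorname{av}F$, the inner product is $\langle F,F'\rangle=\operatorname{av}FF'$, and $\|F\|$ is the corresponding norm. The symbol $\mathbb E$ is reserved for random choices.

In the Fourier expansion $F=\sum_\xi\hat F(\xi)\chi_\xi$, the *weight* $|\xi|$ is the size of the support of $\xi\in\mathbb Z_k^U$. We denote by $F^{\le t}$ and $F^{>t}$ the parts of weight at most $t$ and more than $t$. If $F=F^{\le t}$, then $F$ has *degree* at most $t$. We put

$$\operatorname{Inf}_v(F)=\sum_{\xi_v\ne0}|\hat F(\xi)|^2,\qquad\mu(F)=\operatorname{av}|F|+n^{-10}.$$

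The hypercontractive inequality [10, Chapter 10] states that

$$\|F\|_s\le(sk)^{t/2}\|F\|\quad\text{if $s\ge2$ and $F$ has degree at most $t$.}\tag{2}$$

In particular $\|FF'\|\lesssim\|F\|\,\|F'\|$ for functions of bounded degree. The next consequence is also standard.

**Lemma 1** *Let $t$ be fixed and $\|F\|_\infty\le n^{O(1)}$. Then $\|F^{\le t}\|\lesssim\mu(F)$. More generally, $\|(FF')^{\le t}\|\lesssim\mu(F)\|F'\|$ if $F'$ has bounded degree.*

*Proof.* Let $s=\log n$ and let $s'$ be the conjugate exponent. Then $\|F\|_{s'}\le\mu(F)(\|F\|_\infty/\mu(F))^{1/s}=O(\mu(F))$. Now use $\|F^{\le t}\|^2\le\|F\|_{s'}\|F^{\le t}\|_s$ and (2). If $F'$ has degree $t'$, only $F^{\le t+t'}$ contributes to $(FF')^{\le t}$. □

A *random labeling* of $U$ with $b$ bins gives each $v\in U$, independently, a uniform *bin* $\beta(v)\in\{1,\dots,b\}$ and a uniform *shift* $j(v)\in\mathbb Z_k$. We also allow some elements to be *private*. Each of these has shift 0 and an additional bin of its own. The other elements and bins are *ordinary*.

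An assignment $\sigma$ of values in $\mathbb Z_k$ to all the bins defines the point

$$y(\sigma)\in\mathbb Z_k^U,\qquad y(\sigma)_v=\sigma_{\beta(v)}-j(v).$$

We put $F^\circ(\sigma)=F(y(\sigma))$. This operation does not increase the degree. For fixed bins and uniform shifts and $\sigma$, the point $y(\sigma)$ is uniform, so $\mathbb E\|F^\circ\|^2=\|F\|^2$. The number $b$ will always be $c$ or $C$.

**Lemma 2** *There is a constant $d^*$ such that the following hold for $U\subseteq V$ and $\|F\|\lesssim1$.*

*a) If $t\le d+3$ and $t'\ge3t+80$, then $\mathbb E\|((F^{>t'})^\circ)^{\le t}\|^2\lesssim b^{-40}\|F^{\le d^*}\|^2+n^{-100}$.*

*b) $\mathbb E(\operatorname{av}F^\circ-\operatorname{av}F)^2\lesssim b^{-1}\|F^{\le d^*}\|^2+n^{-100}$.*

*c) With probability at least $1-n^{-20}$, $|\operatorname{av}F^\circ|\le\Lambda\|F^{\le d^*}\|+n^{-20}$.*

*d) Let $a\ge n^{-10}$, $\|F^{\le d^*}\|\lesssim a$ and $J\subseteq U$. Suppose that $|\hat F(\xi)|\lesssim b^{-1/8}a$ whenever $|\xi|\le d^*$ and $\xi$ is not supported in $J$. Then, with probability at least $1-n^{-20}$, either two elements of $J$ share a bin or $|\operatorname{av}F^\circ-\operatorname{av}F|\le a/100$.*

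*Proof.* We may give the private elements random shifts too, since this only translates $\sigma$. Let $\beta\xi$ be the vector obtained by summing the entries of $\xi$ in each bin. Then $\chi_\xi^\circ=\overline{\chi_\xi(j)}\,\chi_{\beta\xi}$. Averaging over the shifts gives

$$\mathbb E\|(F^\circ)^{\le t}\|^2=\sum_\xi|\hat F(\xi)|^2\Pr[\,|\beta\xi|\le t\,].$$

If $|\beta\xi|\le t$ is possible, the support of $\xi$ has $h\ge|\xi|-t$ ordinary elements. By Fourier inversion, the probability that $\beta\xi$ takes prescribed values on the ordinary bins is at most

$$\operatorname{av}_\sigma\Big(\max_{0\ne u\in\mathbb Z_k}\Big|\frac1b\sum_{w=1}^be^{2\pi iu\sigma_w/k}\Big|\Big)^h.$$

The maximum is at most 1, and its $s$-th moment is $\lesssim b^{-s/2}$ for every fixed $s$. There are $\lesssim b^t$ prescriptions of weight at most $t$. Hence $\Pr[\,|\beta\xi|\le t\,]\lesssim b^{-40}$ for $|\xi|>3t+80$. As $b\ge n^{\Omega(1)}$, we can choose $d^*$ so that this probability is at most $n^{-100}$ for $|\xi|>d^*$ and $t\le d+3$. This proves a).

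If $\beta\xi=0$, every element of the support shares its bin with another one. So $\Pr[\beta\xi=0]\le|\xi|/b$ for $\xi\ne0$, which proves b).

For c) and d), note that

$$\operatorname{av}F^\circ=\sum_{\beta\xi=0}\hat F(\xi)\overline{\chi_\xi(j)}.$$

The terms of weight more than $d^*$ contribute at most $n^{-20}$, except with probability at most $n^{-50}$. For fixed bins, the other terms form a function of the shifts of degree at most $d^*$. Now c) follows from (2) and Markov's inequality, applied to a large fixed moment.

If no two elements of $J$ share a bin, no nonzero $\xi$ supported in $J$ has $\beta\xi=0$. Let $X$ be the sum of $|\hat F(\xi)|^2$ over the $\xi$ that are not supported in $J$ and satisfy $|\xi|\le d^*$ and $\beta\xi=0$. For fixed $s$, expand $\mathbb EX^s$ as a sum over sequences $\xi_1,\dots,\xi_s$, and sum first over $\xi_s$.

There are $\lesssim1$ choices of $\xi_s$ supported in the union of the earlier supports. Any other choice has a new element in its support. Given the bins of all the other elements, it then satisfies $\beta\xi_s=0$ with probability at most $d^*/b$. By induction, $\mathbb EX^s\lesssim(b^{-1/4}a^2)^s$. Again (2) and Markov's inequality, with $s$ large, give d). □

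The next lemma says that a few random coordinates can be overwritten without being noticed.

**Lemma 3** *Consider a random labeling of $V$ in which the labels of at most $n^{1/10}$ nodes, including the private ones, are fixed. Let $v_1,\dots,v_s$, with $s\le\ell^2$, be independent uniform nodes. Obtain $y'(\sigma)$ from $y(\sigma)$ by overwriting the coordinates $v_1,\dots,v_s$ with prescribed functions of $\sigma$. Then, for every $F:\mathbb Z_k^V\to[0,1]$ and every character $\chi$,*

$$\mathbb E\,\big|\operatorname{av}_\sigma\chi(\sigma)\big(F(y'(\sigma))-F(y(\sigma))\big)\big|\le n^{-1/5}.$$

*Proof.* Write the second moment as an average over pairs $\sigma,\sigma'$. For all but a fraction $1/n$ of the pairs, every element of $\mathbb Z_k$ equals $\sigma_w-\sigma'_w$ for at least $b/(2k)$ ordinary bins $w$. Fix such a pair.

At the $n'$ nodes with random labels, the pairs $Y_v=(y(\sigma)_v,y(\sigma')_v)$ are independent and identically distributed, and each value has probability at least $1/(2k^2)$. Overwrite one or both entries at a uniformly chosen one of these nodes. The new law has density $\frac1{n'}\sum_vf(Y_v)$, where $0\le f\le2k^2$ and $f$ has mean 1. So the law changes by at most $2k^2/\sqrt{n'}$ in total variation.

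A uniform node has a fixed label with probability at most $n^{-9/10}$. Hence $s$ overwritings change the law by $\lesssim s/\sqrt n$. The four terms in the expansion of the second moment therefore cancel up to $\lesssim\ell^2/\sqrt n$. Take square roots. □

Finally, let $L(e)$, $e\in V\times V$, be subspaces of a Euclidean space, of average dimension $h\ge1$. Call $e$ *small* if $\dim L(e)\le2h$. Let $\Pi$ be the average, over the small $e$, of the orthogonal projections onto $L(e)$. The *core* of the family is the span of the eigenvectors of $\Pi$ with eigenvalue at least $1/2$. Since $\operatorname{tr}\Pi\le2h$, the core has dimension at most $4h$.

**Lemma 4** *Let $e_1,\dots,e_s$, with $s=c^{20}$, be independent and uniform in $V\times V$. With probability at least $1-2c^{-2}$, every vector $\psi$ is within distance*

$$2\max_i\operatorname{dist}(\psi,L(e_i))+O(\sqrt h\,c^{-9})\|\psi\|$$

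*of the core.*

*Proof.* At least half of all pairs are small. So, except with probability $e^{-s/8}$, at least $s/4$ of the $e_i$ are small. Sum, over these, the difference between the projection onto $L(e_i)$ and $\Pi$. The squared Frobenius norm of the sum has expectation at most $2hs$. Thus, except with probability $c^{-2}$, the average of these projections is within $O(\sqrt h\,c^{-9})$ of $\Pi$. It remains to note that the distance from $\psi$ to the core is at most $2\|\psi-\Pi\psi\|$. □

## 4 The Structure of a Small Formulation

### 4.1 Stages

Fix a root $r\in V$. For an ordered pair $e=(u,v)$ of distinct nodes, let $\bar e=(v,u)$ and

$$\omega_e(y)=\frac{(\mathbf 1[y_u=0]-p)(\mathbf 1[y_v=0]-p)}{p(1-p)}.$$

The functions $\omega_e$ of distinct unordered pairs are orthonormal. Moreover, $1+\omega_e$ vanishes when exactly one of $y_u,y_v$ is zero, and is at least 1 otherwise.

We say that $e$ is *heavy* for a function $F$ with values in $[0,1]$ if $|\langle F,\omega_e\rangle|\ge\mu(F)/2$. By Lemma 1, such a function has $\lesssim1$ heavy pairs. Pairs $(v,v)$ are never heavy.

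We define sets $\{r\}=K_1\subseteq K_2\subseteq\dots\subseteq K_{T+1}=K$ in $T$ *stages*. Given $K_\tau$, put

$$S_\tau(y)=\{v\notin K_\tau\mid y_v=0\},$$

$$q_\tau(y)=q(S_\tau(y)),\qquad q^{(u,v)}_\tau(y)=q\big((S_\tau(y)\cup\{u\})\setminus\{v\}\big).$$

Then define the following objects.

- $Q_\tau(e)$ is the set of $q\in\mathcal Q$ such that $e$ is heavy for $q_\tau$. Its average size over $e$ is $\lesssim1$.
- $L_\tau(e)$ is the span of 1 and of the functions $(q_\tau^e)^{\le d}$, $q\in Q_\tau(e)$. The core of this family is $\mathcal G_\tau$.
- $\mathcal B^i_\tau$ is an orthonormal basis of $\{g^{\le d_i}\mid g\in\mathcal G_\tau\}$, for $0\le i\le241$.
- $\mathcal P_\tau$ is the set of products of two members, possibly equal, of $\{1\}\cup\bigcup_i\mathcal B^i_\tau$.
- $D_\tau=\{v\mid\sum_{F\in\mathcal P_\tau}\operatorname{Inf}_v(F)\ge\Lambda^{-100}\}$, and $K_{\tau+1}=K_\tau\cup D_\tau$.

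The functions in $\mathcal P_\tau$ do not depend on the coordinates in $K_\tau$, so the sets $D_\tau$ are disjoint. There are $\lesssim1$ such functions, each of bounded degree and norm $\lesssim1$. Hence $|D_\tau|\lesssim\Lambda^{100}$ and $|K|\le c$.

We also need one space for all stages together. Let $Q(e)$ be the set of $q$ with

$$\sum_{\tau:\ q\in Q_\tau(e)}\mu(q_\tau)\ \ge\ \frac12\sum_\tau\mu(q_\tau).$$

Summing the left-hand side over $e$ shows that each $q$ lies in $\lesssim1$ of these sets. Consider $T$-tuples of functions, with $\|g\|^2=\sum_\tau\|g_\tau\|^2$. Let $L(e)$ be spanned by $(1,\dots,1)$ and the tuples $((q^e_\tau)^{\le d})_\tau$, $q\in Q(e)$. Let $\mathcal G$ be the orthogonal projection of the core of this family onto $\mathcal G_1\times\dots\times\mathcal G_T$. Then

$$\dim\mathcal G\lesssim1.\tag{3}$$

This dimension is much smaller than $T$. None of these objects depends on a Hamiltonian cycle.

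### 4.2 The terms that belong to an edge

Make the following independent random choices:

- a labeling of $V$ with $C$ bins and no private nodes, called the *fine* labeling;
- $m\lesssim c$ sequences of $\ell$ independent uniform nodes, called *segments*;
- a uniform position $o\in\{1,\dots,\ell-1\}$.

Let $Z$ be the set of nodes of the segments. Whp these $m\ell$ nodes are distinct and outside $K$, and we disregard the other outcomes. The *junction* of a segment is the ordered pair of its nodes in positions $o$ and $o+1$.

Let $H$ be a Hamiltonian cycle that may depend on the first two choices but not on $o$. Assume that $H$ contains each segment as a subpath. Assume also that all but at most $C^2$ of its other edges join two nodes outside $Z\cup K$ with the same fine label. With the coefficients of $H$ in (1), put

$$f^e_\tau=\sum_{q\in Q_\tau(e)}\lambda_q\,q^e_\tau.$$

**Proposition 1** *Whp the following hold. For each $\tau$, the sets $Q_\tau(e)$ of the $m$ junctions are disjoint. For each junction $e$ there is $g\in\mathcal G$ such that, for all $\tau$,*

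$$\|(f^e_\tau)^{\le d}-1-g_\tau\|\le c^{-6},\qquad\|(f^{\bar e}_\tau)^{\le d}-1+g_\tau\|\le c^{-6},\tag{4}$$

$$\sum_{q\in Q_\tau(e)}\lambda_q\big(\mu(q^e_\tau)+\mu(q^{\bar e}_\tau)\big)\le6.\tag{5}$$

*In particular $\|g_\tau\|\lesssim1$ and $|\operatorname{av}g_\tau|\le1+c^{-6}$.*

*Proof.* The last assertion follows from (4), (5), Lemma 1 and the nonnegativity of $f^e_\tau$ and $f^{\bar e}_\tau$.

For $z\in\mathbb Z_k^Z$, let $y(\sigma,z)$ be $y(\sigma)$ with the coordinates in $Z$ replaced by $z$. Let $[F]$ be the mean of $F(y(\sigma,z))$ over $\sigma$ and $z$. Whp every label occurs outside $Z\cup K$. Then each set $S_\tau(y(\sigma,z))$ is proper and its cut has at most $m\ell+C^2\le\ell^2$ edges of $H$, so (1) applies to it.

*Step 1: at each stage, each $q$ depends appreciably on at most one segment edge.*

The difficulty is that the labeling may make $[q_\tau]$ much smaller than $\operatorname{av}q_\tau$. To handle this we form, for each $q$ and $\tau$, a tree of *restrictions* whose root is $q_\tau$.

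For a restriction $F$, let $J(F)$ be the union of the supports of the $\xi$ with $|\xi|\le d^*+2$ and $|\hat F(\xi)|>C^{-1/8}\mu(F)$. By Lemma 1, $|J(F)|\lesssim C^{1/4}$. For each pair $\{u,v\}\subseteq J(F)$ and each $h\in\mathbb Z_k$, the restriction $F$ has a child, obtained by eliminating $y_u$ through $y_u=y_v+h$.

The root always *occurs*. The child occurs if $F$ occurs, $\beta(u)=\beta(v)$ and $j(v)-j(u)=h$. Given that $F$ occurs, the labels of its remaining coordinates are independent and uniform. So the expected number of its children that occur is $\lesssim C^{-1/2}$. We stop the trees at a constant depth, so large that whp no restriction of this depth occurs in any tree.

Call a pair of coordinates *significant* for $F$ if the sum of $|\hat F(\xi)|^2$, over the $\xi$ of weight at most $d^*+2$ whose support contains the pair, is at least $\ell^{-12}\mu(F)^2$. There are $\lesssim\ell^{12}$ significant pairs, and heavy pairs are significant.

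Two segment edges involve at least three independent nodes. So two of them are significant for a given $F$ with probability $\lesssim\ell^{28}/n^3$. Since $|\mathcal Q|\lesssim n^2$, whp both of the following hold:

(i) no restriction that occurs has two significant segment edges;

(ii) for each $q$, at most one segment edge is significant for any of $q_1,\dots,q_T$.

Property (ii) gives the disjointness in the statement.

Starting from $q_\tau$, move to a child that occurs as long as two elements of $J(F)\setminus Z$ share a bin, using such a pair. Call the restriction $F$ where this stops *final*. Its substitutions involve no node of $Z$. Whp, for all $q$ and $\tau$ and all segment edges $e$, the final restriction satisfies

$$|[q_\tau]-\operatorname{av}F|\le\frac{\mu(F)}{100},\qquad|[q_\tau\omega_e]-\langle F,\omega_e\rangle|\le\frac{\mu(F)}{100},\tag{6}$$

$$|[q_\tau\omega_e]|\le\ell^{-5}\mu(F)\quad\text{if $e$ is not significant for }F.\tag{7}$$

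Indeed, fix the segments and a restriction $F$ whose substitutions avoid $Z$, and condition on its occurrence. Average $F$ and $F\omega_e$ over the coordinates in $Z$. Apply Lemma 2 c) and d) to the resulting functions, with $a=\mu(F)$ and $J=J(F)\setminus Z$. The expected total number of failures is $\lesssim Tn^2\ell^2n^{-20}$.

We say that $q$ is *attached* to a segment edge $e$ at stage $\tau$ if $e$ is significant for the final restriction. By (i) there is at most one such edge.

Let $y(\sigma,z|_e)$ be $y(\sigma)$ with only the two coordinates of $e$ replaced. Whp

$$\sum\operatorname{av}_z\big|\operatorname{av}_\sigma\chi(\sigma)\big(q_\tau(y(\sigma,z))-q_\tau(y(\sigma,z|_e))\big)\big|\le n^{-1/6},\tag{8}$$

where the sum is over all attachments $(q,\tau,e)$ and all characters $\chi$ of weight at most $d$. To see this, sum instead over all restrictions that occur and their significant segment edges. The expected number of these is at most $\ell^{15}$, and there are at most $\ell$ characters. For each term, condition on the endnodes of $e$ and on the labels of the boundedly many nodes in the substitutions. By Lemma 3 the sum has expectation at most $\ell^{16}n^{-1/5}=o(n^{-1/6})$.

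*Step 2: the total loss is small.*

Define $\operatorname{loss}(q,\tau)=[q_\tau(1+\omega_e)]$ if $q$ is attached to $e$ at stage $\tau$, and $\operatorname{loss}(q,\tau)=[q_\tau]$ if it is unattached. The loss is nonnegative. In the first case it is at least the contribution to $[q_\tau]$ of the points where $e$ is not in the cut.

Multiply (1) by $1+\sum_e\omega_e$, where the sum is over the segment edges, and apply $[\,\cdot\,]$. On the left, each segment edge contributes zero, and the other edges contribute at most $C^2$ in total. On the right, (6) gives $\mu(F)\le2([q_\tau]+n^{-10})$, and (1) gives $\sum_q\lambda_q[q_\tau]\le\ell^2$. So the terms covered by (7) contribute $O(1/\ell)$. Therefore

$$\sum_q\lambda_q\operatorname{loss}(q,\tau)\le2C^2.\tag{9}$$

Moreover,

$$[q_\tau]\le4\operatorname{loss}(q,\tau)+n^{-9}\tag{10}$$

unless $q$ is attached to an edge that is heavy for the final restriction. For if (10) fails, then $q$ is attached to some $e$, $[q_\tau]>n^{-9}$ and $[q_\tau\omega_e]<-\frac34[q_\tau]$. By (6), $e$ is heavy.

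*Step 3: consecutive edges have matching terms.*

A *window* consists of three consecutive nodes $u,v,w$ of a segment. A *pattern* prescribes which of them belong to $S_\tau$. Every pattern has probability at least $k^{-3}$. Call $q$ *clean* if only the roots occur in its $T$ trees. A window is *good* if the following conditions hold, where $e$ is either of its two edges.

(W1) The edge $e$ is not heavy for any occurring restriction of an unclean $q$, and $\sum_\tau|Q_\tau(e)|\le C^{1/10}$.

(W2) The sum of $\lambda_q\operatorname{loss}(q,\tau)$ is at most $\ell^{-1/2}$ over the pairs $(q,\tau)$ such that $q$ is attached to $e$ at stage $\tau$ or $q\in\bigcup_{\tau'}Q_{\tau'}(e)$.

(W3) For each $\tau$, let $U_\tau(\sigma,z)$ be the sum of $\lambda_qq_\tau(y(\sigma,z))$ over the unattached $q$. For any two patterns, the absolute difference between the conditional means of $U_\tau$ over $z$ is at most $\ell^{-1/4}$ on average over $\sigma$.

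(W4) For each $\tau$, and any $F,F'$ among the constant 1 and the functions $q_\tau^e$, $q_\tau^{\bar e}$ with $q\in Q_\tau(e)$ and $e$ in the window,

$$|\operatorname{av}(F\,F'^{\le d})^\circ-\operatorname{av}F\,F'^{\le d}|\le C^{-1/10}\mu(F)\mu(F'),\qquad\|(F^{\le d})^\circ\|\le C\mu(F).$$

We bound the probability that the window at a given distance from $o$, in a given segment, is not good.

For (W1), the expected number of occurring restrictions of unclean functions is $\lesssim n^2T^2C^{-1/2}$. Each has $\lesssim1$ heavy pairs, and these pairs are independent of the segments. Also $\mathbb E\sum_\tau|Q_\tau(e)|\lesssim T$. So (W1) fails with probability $\lesssim TC^{-1/10}$.

In (W2), each pair $(q,\tau)$ is counted for at most two segment edges, by (ii). By (9), the condition fails for a fraction $O(TC^2\ell^{-1/2})$ of the positions.

For (W3), apply Lemma 1 with $t=3$ to $U_\tau(\sigma,\cdot)$. A nonzero frequency is supported in at most three windows. So the squares of the differences, summed over all windows, are $\lesssim(1+\operatorname{av}_zU_\tau(\sigma,z))^2$. By Cauchy–Schwarz and (9), the condition fails for a fraction $\lesssim TC^2\ell^{-1/4}$ of the positions.

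For (W4), condition on the nodes of the window and assume the cardinality bound in (W1). Lemmas 1 and 2 b) and Markov's inequality give a failure probability $\lesssim TC^{1/5}C^{-4/5}$.

In all, the probability is $\lesssim Tc^{-60}$. So whp, in every segment, the $2c^{20}$ consecutive windows starting at the junction exist and are good.

Fix a good window and a stage $\tau$. We claim that each of the functions

$$\Phi=f^{(v,u)}_\tau+f^{(v,w)}_\tau-2,\qquad\Phi=f^{(u,v)}_\tau+f^{(w,v)}_\tau-2,\qquad\Phi=f^{(u,v)}_\tau-f^{(v,w)}_\tau$$

satisfies

$$\|\Phi^{\le d}\|=O(C^{-1/20}).\tag{11}$$

Compare (1) on the patterns $010$ and $000$, on $101$ and $111$, and on $100$ and $110$, respectively. The left-hand sides differ by $2$, $2$ and $0$. Multiply by a character $\chi(\sigma)$ of weight at most $d$, and average over $\sigma$ and over $z$ given the pattern. The right-hand side splits as follows.

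- The unattached $q$ contribute at most $\ell^{-1/4}$ to the difference, by (W3).
- The $q$ attached to an edge not containing $v$ contribute $\lesssim\ell^2n^{-1/6}$, by (8).
- If $q$ is attached to an edge $e$ of the window and $q\notin Q_\tau(e)$, then (10) holds, by (W1). These $q$ contribute $\lesssim\ell^{-1/2}$, by (W2).
- Every $q\in Q_\tau(e)$ is clean, by (W1), and hence attached to $e$. If the pattern does not cut $e$, these $q$ contribute $\lesssim\ell^{-1/2}$, by (W2). If it does, then by (8) they contribute $\operatorname{av}\chi\,(f_\tau^e)^\circ$ or $\operatorname{av}\chi\,(f_\tau^{\bar e})^\circ$, up to $\lesssim\ell^2n^{-1/6}$.

Thus $|\operatorname{av}\chi\,\Phi^\circ|\lesssim\ell^{-1/4}$. There are $\lesssim C^d$ characters, so $\|(\Phi^\circ)^{\le d}\|\le C^{-2}$.

Apply this to the means of the first two functions $\Phi$, and use (W4) with $F'=1$. All coefficients $\lambda_q$ are nonnegative, so we obtain (5) for both edges of the window.

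Now expand $\Phi\,\Phi^{\le d}$ bilinearly. The function $(\Phi^{\le d})^\circ$ has degree at most $d$, so (W4) and (5) give

$$\|\Phi^{\le d}\|^2=\operatorname{av}\Phi\,\Phi^{\le d}\le\|(\Phi^\circ)^{\le d}\|\,\|(\Phi^{\le d})^\circ\|+O(C^{-1/10})=O(C^{-1/10}).$$

This proves (11).

*Step 4: the terms are close to $\mathcal G$.*

For an edge $e$ of a good window, directed along its segment, let $\psi(e)=((f_\tau^e)^{\le d}-1)_\tau$. By definition $\psi(e)_\tau\in L_\tau(e)$. We check that $\psi(e)$ is close to $L(e)$.

A function $q\in\bigcup_\tau Q_\tau(e)$ is clean, and by (ii) it is never attached to another edge. So (10) holds at each stage where $q\notin Q_\tau(e)$. By (6) and (W2),

$$\sum_{q\in\bigcup_\tau Q_\tau(e)}\lambda_q\sum_{\tau:\ q\notin Q_\tau(e)}\mu(q_\tau)=O(\ell^{-1/2}).$$

For $q\notin Q(e)$, the inner sum is at least half of $\sum_\tau\mu(q_\tau)$. Also $\mu(q^e_\tau)\lesssim\mu(q_\tau)$. By Lemma 1, replacing $Q_\tau(e)$ by $Q(e)$ in the definition of every $f^e_\tau$ therefore changes $\psi(e)$ by $\lesssim\ell^{-1/2}$. The result lies in $L(e)$.

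Let $e$ be a junction, and let $e_1,e_2,\dots$ be the $c^{20}$ edges at distances $2,4,\dots$ after it. These are independent uniform pairs. By the third case of (11),

$$\|\psi(e)-\psi(e_i)\|=O(\sqrt T\,c^{20}C^{-1/20})\le c^{-9}.$$

Apply Lemma 4, in every segment, to the families $L$ and $L_1,\dots,L_T$. The total failure probability is $O(mTc^{-2})=o(1)$. As $\|\psi(e)\|\lesssim\sqrt T$, we find that $\psi(e)$ is within $c^{-8}$ of the core of $L$, and each $\psi(e)_\tau$ is within $c^{-8}$ of $\mathcal G_\tau$. So $\psi(e)$ is within $c^{-7}$ of some $g\in\mathcal G$.

This gives the first inequality in (4). The second follows by adding the first and third cases of (11). □

## 5 A Hamiltonian Cycle That Defeats the Formulation

### 5.1 Blocks

Take a second, independent labeling of $V$, called *coarse*. It has $c$ ordinary bins, and the nodes of $K$ are private. In this section $\sigma$, $y(\sigma)$ and $F^\circ$ refer to the coarse labeling. We identify a node of $K$ with its bin. For a stage $\tau$ and a bin $w$, put

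$$I_w=\sum_{F\in\mathcal P_\tau}\operatorname{Inf}_w(F^\circ).$$

**Lemma 5** *Whp the following hold at every stage $\tau$:*

*a) $|\operatorname{av}F^\circ-\operatorname{av}F|\le T/\sqrt c$ and $\|F^\circ\|\lesssim1$ for all $F\in\mathcal P_\tau$;*

*b) $\sum_wI_w\lesssim1$, and $I_w\le\Lambda^{-44}$ for all $w\notin D_\tau$.*

*Proof.* Part a) follows from Lemma 2 b), applied to $F$ and to $F^2$. It implies $\sum_wI_w\lesssim1$, because the degrees are bounded.

Let $F_w$ be the part of the expansion of $F$ whose supports meet bin $w$. Then $\operatorname{Inf}_w(F^\circ)\le\|F_w^\circ\|^2$. For fixed bins, Jensen's inequality and (2) give

$$\mathbb E\|F_w^\circ\|^4\le\|F_w\|_4^4\lesssim\Big(\sum_{\beta(v)=w}\operatorname{Inf}_v(F)\Big)^2.$$

Sum over $w\notin D_\tau$ and average over the bins. By the definition of $D_\tau$, we get $\mathbb E\sum_{w\notin D_\tau}I_w^2\lesssim\Lambda^{-100}+1/c$. Since $T\Lambda^{88}=\Lambda^{96}$, Markov's inequality completes the proof. □

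There is one *block* for each node of $K$, and one for each ordinary label $(w,j)$. The number of blocks is $m=|K|+kc\lesssim c$.

Choose $o$ as in Section 4.2. Give each block an *entry list* of $\ell-o$ nodes and an *exit list* of $o$ nodes, all independent and uniform. Let $Z$ be the set of listed nodes. The *body* of the block of a node of $K$ is that node. The body of $(w,j)$ consists of the nodes outside $Z$ with that coarse label, sorted by fine label.

Given a cyclic order of the blocks, let $H$ traverse the entry list, the body and the exit list of each block in turn. An exit list and the following entry list form a segment of $\ell$ nodes.

The cyclic order will depend only on the coarse labeling and on further independent random choices. Given these, the segments are uniform and independent of $o$, and $H$ is determined by the segments and the fine labeling. Also $m(kC+1)\le C^2$. Thus Proposition 1 applies.

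At stage $\tau$, a block or a bin is *live* unless it belongs to a node of $K_\tau$. Obtain $y^*_\tau(\sigma)$ from $y(\sigma)$ by overwriting the listed nodes of each block as follows:

- with $\sigma_w-j$, for the block $(w,j)$;
- with $\sigma_v$, for the live block of a node $v\in K$;
- with 1, for a block that is not live.

Then each block $B$, with its lists, lies entirely inside or entirely outside $S_\tau(y^*_\tau(\sigma))$. Let $s_B(\sigma)\in\{0,1\}$ indicate which. It has mean $p$ if $B$ is live and is zero otherwise. The set is proper and its cut has at most $m$ edges of $H$, so (1) applies.

For each junction $e$, leading from a block $B$ to a block $B'$, subtract from (1) the terms

$$f^e_\tau(y^*_\tau)\,s_B(1-s_{B'})+f^{\bar e}_\tau(y^*_\tau)\,(1-s_B)s_{B'}.\tag{12}$$

Call the remainder $R_\tau(\sigma)$. The sets $Q_\tau(e)$ are disjoint, so $R_\tau$ is a nonnegative combination, with coefficients of total at most $n^3$, of the functions

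$$q_\tau(y_\tau^*)\quad\text{and}\quad q_\tau(y^*_\tau)\,\mathbf 1[s_B=s_{B'}],\qquad q\in\mathcal Q,\ \ B,B'\text{ any blocks}.\tag{13}$$

The family (13) does not depend on the cyclic order.

Proposition 1 gives an element of $\mathcal G$ for each junction. Let $\varphi_B\in\mathcal G$ be the element of the junction entering $B$ minus that of the junction leaving $B$. Sums over consecutive blocks telescope. So for every interval $\mathcal I$ of the cyclic order,

$$\Big\|\sum_{B\in\mathcal I}\varphi_{B,\tau}\Big\|\lesssim1,\qquad\Big|\operatorname{av}\sum_{B\in\mathcal I}\varphi_{B,\tau}\Big|\le2+2c^{-6}.\tag{14}$$

**Lemma 6** *Whp, for all $\tau$, all $-1\le i\le240$, and all functions $\psi(\sigma)$ of degree at most $d_i+1$,*

$$\Big|\Big\langle R_\tau+\alpha-\sum_B(\varphi_{B,\tau}^{\le d_{i+1}})^\circ s_B,\ \psi\Big\rangle\Big|\lesssim c^{-3}\|\psi\|.$$

*Proof.* Consider all pairs $e$ formed by the last node of an exit list and the first node of an entry list, in either order. The expected total size of their sets $Q_\tau(e)$ is $\lesssim Tm^2$. So whp there are at most $c^3$ functions $F=q^e_\tau$ with $q\in Q_\tau(e)$. They are independent of the coarse labeling.

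Put $t=d_i+3$. By Lemmas 1, 2 a) and 3 and Markov's inequality, whp all these functions satisfy

$$\|(F(y_\tau^*)-F^\circ)^{\le t}\|\le n^{-1/6},\qquad\|((F^{>d_{i+1}})^\circ)^{\le t}\|\le c^{-10}\mu(F).$$

For each $\tau$ and $i$, consider the space spanned by $1$, by $\mathcal B_\tau^{i+1}$ and by the functions $F^{\le d_{i+1}}$. Its dimension is at most $2c^3$, and this bounds the expected sum of $\|f^\circ\|^2$ over an orthonormal basis. So whp $\|f^\circ\|\le c^2\|f\|$ on all these spaces.

Combine these estimates with (4) and (5). In inner products with functions of degree at most $t$ and norm at most 1, we may replace $f^e_\tau(y^*_\tau)$ by $1+(g_\tau^{\le d_{i+1}})^\circ$, and $f^{\bar e}_\tau(y^*_\tau)$ by $1-(g_\tau^{\le d_{i+1}})^\circ$, with error $O(c^{-4})$. This turns (12) into

$$|s_B-s_{B'}|+(g_\tau^{\le d_{i+1}})^\circ(s_B-s_{B'}).$$

Sum over the $m$ junctions. The first terms add up to the number of edges of $H$ in the cut, and the lemma follows. □

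### 5.2 Coordinates

Fix a stage, and omit the index $\tau$ where possible. For each live bin $w$, choose an orthonormal basis $(\eta_{w,a})_a$ of the span of the functions $s_B-p$ of its blocks. These are functions of $\sigma_w$ with mean zero. Use the same basis for all ordinary bins, and $(s_B-p)/\sqrt{p(1-p)}$ for a private bin. Then

$$\sum_B\varphi_Bs_B=p\sum_{B\text{ live}}\varphi_B+\sum_{w,a}\varphi_{w,a}\,\eta_{w,a},\qquad\varphi_{w,a}=\sum_{B\text{ of bin }w}\langle s_B,\eta_{w,a}\rangle\,\varphi_B.$$

A vector of *level* $i$ is indexed by the triples $(w,a,f)$ with $w$ live and $f\in\mathcal B^i_\tau$. We use the Euclidean norm for these vectors. Put

$$\phi^i_{w,a,f}=\langle\varphi_{w,a},f\rangle,\qquad N_i=\|\phi^i\|,\qquad u^i_{w,a,f}=f^\circ\eta_{w,a},\qquad\bar R=\operatorname{av}R_\tau\ge0.$$

The numbers $N_i$ are nondecreasing in $i$, and $N_i\lesssim\sqrt c$ by (14).

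Let $v^0$ be the vector of means of the functions $u^0$. Lemma 6 with $i=-1$ and $\psi=1$, together with (14) and Lemma 5 a), gives

$$\bar R+4p\le3p+v^0\cdot\phi^0.\tag{15}$$

Our goal is to find a stage at which $v^0\cdot\phi^0<p$.

For $0\le i\le240$, the inner product of $u^i_{w,a,f}$ and $u^{i+1}_{w',a',f'}$ is the sum of three terms:

$$\kappa\langle f,f'\rangle,\qquad\kappa\big(\operatorname{av}(ff')^\circ-\operatorname{av}ff'\big),\qquad\langle(ff')^\circ,\ \eta_{w,a}\eta_{w',a'}-\kappa\rangle.$$

Here $\kappa=1$ if $(w,a)=(w',a')$, and $\kappa=0$ otherwise. The matrix of the first terms maps $\phi^{i+1}$ to $\phi^i$. Let $\Delta^i$ and $A^i$ be the matrices of the second and third terms.

By Lemma 5, $\Delta^i$ has operator norm $\lesssim T/\sqrt c$. By Bessel's inequality, the squared entries of $A^i$ in the columns of a bin $w$ add up to $\lesssim I_w$. So $A^i$ has Frobenius norm $\lesssim1$.

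Applying Lemma 6 to each function $u^i$, we obtain

$$\phi^i=\zeta^i-(A^i+\Delta^i)\phi^{i+1}+e^i,\qquad\|e^i\|\le1/c,\tag{16}$$

where $\zeta^i$ is the vector of inner products of the $u^i$ with $R_\tau+\alpha-p\sum_{B\text{ live}}(\varphi_B^{\le d_{i+1}})^\circ$.

Let $\mathcal Z^i$ consist of the vectors of inner products of the $u^i$ with the following functions: the constant 1, the $f^\circ$ for $f\in\mathcal B^{i+1}_\tau$, and the $F/\mu(F)$ for $F$ in (13). There are at most $n^3$ such vectors, and they do not depend on the cyclic order. By (2) and Lemma 1, each has norm $\lesssim1$. Since $R_\tau$ is a *nonnegative* combination of the functions (13),

$$\zeta^i\text{ is a combination of vectors of }\mathcal Z^i\text{ with total absolute coefficient }\lesssim1+\bar R.\tag{17}$$

We now single out some *test vectors*. At level 0 we take $v^0$. At level $i+1\le240$ we take the vectors $(A^i)^{\mathsf T}h$, where $h$ ranges over unit left singular vectors of $A^i$ for its $\Lambda$ largest singular values (or for all of them, if there are fewer). The remaining singular values are $\lesssim\Lambda^{-1/2}$, so

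$$\|A^i\phi^{i+1}\|\lesssim\Lambda^{1/2}\max_v|v\cdot\phi^{i+1}|+\Lambda^{-1/2}N_{i+1},\tag{18}$$

with the maximum taken over the test vectors of level $i+1$.

The squared entries of a test vector in a bin $w$ add up to $\lesssim I_w$. Split each test vector as $v=v'+v''+v'''$, where

- $v'$ is its part on the bins $w\in D_\tau$ with $I_w>\Lambda^{-4}$;
- $v''$ is its part on the other bins of $D_\tau$;
- $v'''$ is the rest.

The part $v'$ involves $\lesssim\Lambda^4$ bins, so (14) gives

$$|v'\cdot\phi^i|\lesssim\Lambda^2.\tag{19}$$

The entries of $v''$ are $\lesssim\Lambda^{-2}$, and those of $v'''$ are $\lesssim\Lambda^{-22}$. All test vectors depend only on the coarse labeling.

### 5.3 The cyclic order

We choose the order so that $v''$ and $v'''$ have unbiased estimates that are constant on long intervals. Then (14) can be applied to the estimates.

Consider a set of bins and a list of $M$ vectors indexed by them, with entries in $[-\theta,\theta]$. To *color* the bins, let each bin $w$ independently pick a uniform vector $t$ from the list, and then a sign with expectation $t_w/\theta$. Its color is this pair of choices. Put $\tilde t_w=\pm M\theta$, according to the sign, if $w$ picked $t$, and $\tilde t_w=0$ otherwise. The entries of $\tilde t-t$ are independent, have mean zero, and are at most $2M\theta$ in absolute value.

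A *slice* of a vector of level $i$ is obtained by fixing $(a,f)$ and letting $w$ vary. Missing entries are taken to be zero. We make the following independent colorings.

1. For each $\tau$, color $D_\tau$ using all slices of the vectors $v''$ of stage $\tau$. Here $M\lesssim\Lambda$ and $M\theta\lesssim\Lambda^{-1}$.
2. Color all bins using all slices of the vectors $v'''$ of all stages. Here $M\lesssim T\Lambda$ and $M\theta\lesssim\Lambda^{-13}$.

The cyclic order starts with the block of $r$. Next come the blocks of $D_1,\dots,D_T$, in this order, each set being sorted by first color and then by second color. Last come the blocks $(w,j)$, sorted by the second color of $w$ and then by $j$. At every stage the live blocks form an interval, as was used in (15) and (17).

**Lemma 7** *Whp, at every stage, every test vector $v$ of level $i$ satisfies*

$$|v''\cdot\phi^i|\lesssim\Lambda^{-1}(1+\bar R+N_{i+1}),\qquad|v'''\cdot\phi^i|\lesssim\Lambda^{-4}(1+\bar R+N_{i+1}).$$

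*Proof.* A vector has $\lesssim1$ slices, so it suffices to treat one slice $t$, with indices $(a,f)$. Regard $t$ and $\tilde t$ as vectors of level $i$, discarding the bins for which $(w,a,f)$ is not an index. Put $\nu=\tilde t-t$.

We first bound $\tilde t\cdot\phi^i$. In the first coloring, the bins that picked $t$ give at most two intervals of blocks, one for each sign. In the second coloring they give $\lesssim T\Lambda$ intervals, on each of which the sign and the coefficient $\langle s_B,\eta_{w,a}\rangle$ are constant. By (14), $|\tilde t\cdot\phi^i|$ is $\lesssim\Lambda^{-1}$ in the first case and $\lesssim T\Lambda\cdot\Lambda^{-13}=\Lambda^{-4}$ in the second.

To bound $\nu\cdot\phi^i$, condition on everything except the colors. This fixes $\mathcal Z^i$ and $A^i$. By Hoeffding's inequality, a fixed vector $h$ satisfies $|\nu\cdot h|\le2kM\theta\|h\|$, except with probability $2e^{-k^2/2}=n^{-\omega(1)}$. So whp this holds simultaneously for all slices, all vectors of $\mathcal Z^i$ and all columns of $A^i$. With (17), this gives

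$$|\nu\cdot\zeta^i|\lesssim M\theta(1+\bar R),\qquad\|(A^i)^{\mathsf T}\nu\|\lesssim M\theta.$$

Moreover, $\|\nu\|\lesssim M\theta\Lambda^{50}$ in the first case and $\|\nu\|\lesssim M\theta\sqrt c$ in the second. Hence $\|(\Delta^i)^{\mathsf T}\nu\|$ is $\lesssim\Lambda^{-3}$ and $\lesssim\Lambda^{-5}$, respectively, and $|\nu\cdot e^i|\le M\theta$ in both cases. Substitute these bounds in (16), and use $t=\tilde t-\nu$. □

*Proof of Theorem 2.* Fix an outcome for which the conclusions of Proposition 1 and of Lemmas 5, 6 and 7 hold.

At any stage, (15), (19) and Lemma 7 give $\bar R\lesssim\Lambda^2+\Lambda^{-1}(1+\bar R+N_1)$. Hence

$$\bar R\lesssim\Lambda^2+\Lambda^{-1}N_1.$$

Now (16)–(19) and Lemma 7 give, for $i\le239$,

$$N_i\lesssim\Lambda^3+\Lambda^{-1/2}N_{i+2}.$$

Apply this 120 times, starting from $N_{241}\lesssim\sqrt c=\Lambda^{60}$. At every stage we get

$$N_0\le N_1\lesssim\Lambda^3,\qquad\bar R\lesssim\Lambda^2.\tag{20}$$

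Define quadratic forms on $\mathcal G$ by $W_\tau(g)=\|g_\tau^{\le d_0}\|^2$. For a node $w\in K$, write $\varphi_w$ for the element of its block. In $v^0\cdot\phi^0$, bound the part on $D_\tau$ by Cauchy–Schwarz, and the rest by Lemma 7 and (20). By (15), at every stage

$$p\le v^0\cdot\phi^0\lesssim\Lambda^{-1}+\Big(\sum_{w\in D_\tau}W_\tau(\varphi_w)\Big)^{1/2}.\tag{21}$$

On the other hand, the nodes of $D_\tau$ are live at all earlier stages. So (20) gives, for every $\tau'$,

$$\sum_{\tau>\tau'}\ \sum_{w\in D_\tau}W_{\tau'}(\varphi_w)\lesssim\Lambda^6.\tag{22}$$

It remains to compare different stages, and here we use (3). Consider the positive definite forms

$$\widetilde W_\tau(g)=c^{-2}\|g\|^2+\sum_{\tau'<\tau}W_{\tau'}(g),$$

and let $\theta_\tau$ be the maximum of $W_\tau/\widetilde W_\tau$ on $\mathcal G\setminus\{0\}$. Then $\det\widetilde W_{\tau+1}\ge(1+\theta_\tau)\det\widetilde W_\tau$. All these forms lie between $c^{-2}\|g\|^2$ and $2\|g\|^2$. Therefore

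$$\sum_\tau\log(1+\theta_\tau)\le\dim\mathcal G\cdot\log(2c^2)\lesssim1.$$

So $\theta_\tau\lesssim1/T$ for a set $\Theta$ of at least $T/2$ stages. Using (22) and $\|\varphi_w\|^2\lesssim T$, we get

$$\sum_{\tau\in\Theta}\sum_{w\in D_\tau}W_\tau(\varphi_w)\lesssim\frac1T\sum_\tau\sum_{w\in D_\tau}\widetilde W_\tau(\varphi_w)\lesssim\frac1T\big(c^{-2}|K|T+T\Lambda^6\big)\lesssim\Lambda^6.$$

At some stage in $\Theta$, the inner sum is therefore $\lesssim\Lambda^6/T=\Lambda^{-2}$. Then (21) gives $p\lesssim\Lambda^{-1}$. This is impossible, since $p=1/k=n^{-o(1)}$ and $\Lambda=\lfloor n^\gamma\rfloor$. □

Quadratic size does suffice for a gap linear in $n$. The system

$$x_{uv}\ge|\pi_u-\pi_v|\ \ (uv\in E),\qquad\pi\ge0,\qquad\pi_r=0,\qquad\sum_v\pi_v\ge1$$

defines an $(n-1)$-approximation of $cut(G)$, as one sees by integrating over the level sets of $\pi$. Theorem 1 leaves a wide range between this system and the exact formulations of cubic size, and we end with a question:

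> *Given $0\le a<1$, what is the infimum of the exponents $s$ such that $cut(K_n)$ has an $n^a$-approximation of size $O(n^s)$? In particular, is it 3 for $a=0$?*
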